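\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\top}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bg}{\mathbf g}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
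\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bGam}{\boldsymbol\Gamma}

\begin{document}

\title[Weighted CUSUM limits in linear models]{Deriving weighted CUSUM limits in heteroscedastic linear models without strong approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The null limit of weighted cumulative sum (CUSUM) statistics of regression residuals is revisited for weakly dependent, piecewise stationary covariates and errors. Horv\'ath, Rice and Zhao (2025) derived this limit from Gaussian approximations with polynomial rates. We give a short proof that needs neither a coupling nor a rate of convergence. The martingale central limit theorem handles the interior of the sample, and an elementary exponential supermartingale handles its two ends. The proof covers all the weights in the original theorem, works for every norm, and requires weaker moment and dependence conditions. We also prove the companion Darling--Erd\H{o}s theorem, by a Lindeberg replacement of blocks.
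\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A regression fitted to a long economic or financial series is usually checked for breaks in its coefficients before it is put to use. A common check takes the maximum of a CUSUM process of the residuals, divided by a weight that vanishes at the ends of the sample so that early and late breaks are not missed. Since the volatility of such series also shifts, the critical values must allow for heteroscedasticity.

The limit theory of weighted maxima has been built on strong approximations. Cs\"org\H{o} et al.\ (1986) show that weighted suprema of empirical processes converge even for some weights under which the weighted processes are not tight. Szyszkowicz (1997) and Cs\"org\H{o} et al.\ (2008) obtain such results for sums of independent variables under minimal moment conditions. Cs\"org\H{o} and Horv\'ath (1997) and Horv\'ath and Rice (2024) develop the method for change point problems. In each case a Gaussian process is constructed close to the data in a weighted metric. The multivariate Darling--Erd\H{o}s theorem of Dierickx and Einmahl (2018) also rests on a coupling.

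We study the model
\[
y_i=\bx_i^\T\bbe_r+\eps_i,\qquad k_{r-1}<i\le k_r,\quad 1\le r\le R+1,
\]
with $\bx_i\in\mathbb R^d$ and $0=k_0<\dots<k_{R+1}=N$, under the hypothesis of no change,
\[
H_0:\ \bbe_1=\dots=\bbe_{R+1}.
\]
Let $\hat\eps_i=y_i-\bx_i^\T\hat\bbe_N$, where $\hat\bbe_N$ is the least squares estimator from the full sample. The tests are based on
\[
\bZ_N(t)=N^{-1/2}\left(\sum_{i=1}^{\lfloor (N+1)t\rfloor}\bx_i\hat\eps_i-\frac{\lfloor (N+1)t\rfloor}{N}\sum_{i=1}^N\bx_i\hat\eps_i\right),\qquad 0<t<1.
\]
The main theorem of Horv\'ath et al.\ (2025), their Theorem 2.1, gives the limit of $\sup_t\|\bZ_N(t)\|/w(t)$ for piecewise stationary data. Their Theorem 2.2 treats the standardized statistic. Their proofs, the only ones known to us, import Gaussian approximations with polynomial rates for the sums of $\bx_i\eps_i$ from Aue et al.\ (2014). They also use a second family of approximations for the sums of $\bx_i\bx_i^\T$.

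We prove both theorems without these approximations. The main observation is that the ends of the sample need only be bounded, provided that the bound is sharp. There is a constant $L$ such that the ends contribute asymptotically at most $L$ to the weighted statistic, while the proposed limit is at least $L$ almost surely. So the ends do not affect the distribution function above $L$, and below $L$ the interior alone forces it to zero.

The tools are borrowed. We use the martingale decomposition of Gordin (1969) in its non-adapted form (see Voln\'y, 1993), and an inequality of Delyon (2009, Proposition 12; see also Bercu and Touati, 2019). We combine them with the geometric blocking familiar from integral tests for Brownian motion (It\^o and McKean, 1965; Cs\"org\H{o} et al., 1986). What we need of each is proved below. The closest idea we know is the thresholded weak convergence of K\"ohne and Mies (2025). For multiscale statistics of sub-Gaussian data, they deduce convergence above a threshold from a tail bound, and show that it can fail below the threshold. Here the threshold lies at or below the support of the limit, and two moments of $\bx_i\eps_i$ suffice. For the standardized statistic we apply Lindeberg's method to a smoothed maximum, as in Chatterjee (2005) and in the related work of Chernozhukov et al.\ (2013).

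Section \ref{sec-main} contains the assumptions and the two theorems, and Section \ref{concl} some closing comments. The proofs are in Appendices \ref{appA} and \ref{appB}.

\section{Limit results under abrupt changes in the variance}\label{sec-main}

The distribution of $\bz_i=(\bx_i^\T,\eps_i)^\T$ may change at $M\ge0$ times $m_1,\dots,m_M$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

\begin{assumption}\label{as1}
$m_\ell=\lfloor N\tau_\ell\rfloor$, where $0=\tau_0<\tau_1<\dots<\tau_{M+1}=1$.
\end{assumption}

\begin{assumption}\label{as2}
For $m_{\ell-1}<i\le m_\ell$ we have $\bz_i=\bg_\ell(\eta_i,\eta_{i-1},\dots)$, where the $\bg_\ell$ are fixed measurable functions and $\{\eta_i,i\in\mathbb Z\}$ are independent and identically distributed elements of a measurable space. For some $\nu\ge4$, $\alpha>1$ and $c>0$,
\[
E\|\bz_i\|^\nu<\infty\quad\text{and}\quad\left(E\|\bz_i-\bz^*_{i,j}\|^\nu\right)^{1/\nu}\le cj^{-\alpha},\quad j\ge1.
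\]
Here $\bz^*_{i,j}=\bg_\ell(\eta_i,\dots,\eta_{i-j+1},\eta^*_{i-j},\eta^*_{i-j-1},\dots)$, and $\{\eta_i^*\}$ is an independent copy of $\{\eta_i\}$.
\end{assumption}

\noindent
Horv\'ath et al.\ (2025) require $\nu>4$ and $\alpha>2$. Otherwise our assumptions are theirs. The next two identify the regression parameter.

\begin{assumption}\label{as3}
$E\bx_{m_\ell}\eps_{m_\ell}=\mathbf 0$ for $1\le\ell\le M+1$.
\end{assumption}

\begin{assumption}\label{as4}
At least one of the matrices $\bA_\ell=E\bx_{m_\ell}\bx_{m_\ell}^\T$, $1\le\ell\le M+1$, is invertible.
\end{assumption}

The long run covariance matrix of the $\ell$th segment,
\[
\bD_\ell=\lim_{N\to\infty}\frac1{m_\ell-m_{\ell-1}}\operatorname{cov}\left(\sum_{i=m_{\ell-1}+1}^{m_\ell}\bx_i\eps_i\right),
\]
exists by Lemma \ref{gordin}. Let $\bG(t)$ and $\bA(t)$ be the continuous functions that vanish at $0$ and have derivatives $\bD_\ell$ and $\bA_\ell$, respectively, on $(\tau_{\ell-1},\tau_\ell)$. Let $\bGam$ be a continuous centered Gaussian process with $E\bGam(t)\bGam^\T(s)=\bG(\min(t,s))$. By Assumption \ref{as4} the matrix $\bA(1)$ is invertible, and we put
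\[
\bar\bGam(t)=\bGam(t)-\bH(t)\bGam(1),\qquad \bH(t)=\bA(t)\bA^{-1}(1).
\]
This is the limit process of Horv\'ath et al.\ (2025), who write $\bH(t)$ as $t\bI+\bu(t)$.

\begin{assumption}\label{as5}
The weight $w$ satisfies $\inf_{\delta\le t\le1-\delta}w(t)>0$ for every $0<\delta<1/2$. It is non-decreasing near $0$ and non-increasing near $1$.
\end{assumption}

\noindent
The admissible weights are described by
\[
I(w,c)=\int_0^1\frac1{t(1-t)}\exp\left(-\frac{cw^2(t)}{t(1-t)}\right)dt.
\]

\begin{theorem}\label{th1}
Suppose that $H_0$ and Assumptions \ref{as1}--\ref{as5} hold, and that $I(w,c)<\infty$ for some $c>0$. Then for every norm $|\cdot|$ on $\mathbb R^d$, in particular for $\|\cdot\|$ and $\|\cdot\|_\infty$,
\[
\sup_{0<t<1}\frac{|\bZ_N(t)|}{w(t)}\stackrel{\mathcal D}{\to}\sup_{0<t<1}\frac{|\bar\bGam(t)|}{w(t)},
\]
and the limit is finite almost surely.
\end{theorem}

\begin{remark}
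The ends of the sample need not be negligible. Take $w^2(t)=t(1-t)\log\log(1/(t(1-t)))$, for which $I(w,c)<\infty$ exactly when $c>1$. If $\bD_1$ is not zero, then $\limsup_{t\to0}|\bar\bGam(t)|/w(t)>0$ by the law of the iterated logarithm. The last step of the proof in Horv\'ath et al.\ (2025) takes the contribution of the ends to vanish, so it needs an adjustment for such weights. The proof below covers them directly.
\end{remark}

To standardize $\bZ_N(t)$ by $\tilde\bG(t)=E\bar\bGam(t)\bar\bGam^\T(t)$, one more condition is needed.

\begin{assumption}\label{as6}
The matrices $\bD_1$ and $\bD_{M+1}$ are invertible.
\end{assumption}

\noindent
Let $a(x)=(2\log x)^{1/2}$ and $b_d(x)=2\log x+(d/2)\log\log x-\log\Gamma(d/2)$, with $\Gamma$ the Gamma function. Matrix square roots are the symmetric ones.

\begin{theorem}\label{th2}
Suppose that $H_0$ and Assumptions \ref{as1}--\ref{as4} and \ref{as6} hold with $\nu>4$. Then $\tilde\bG(t)$ is invertible for $0<t<1$, and for every $x$
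\begin{align*}
P\left\{a(\log N)\sup_{0<t<1}\left(\bZ_N^\T(t)\tilde\bG^{-1}(t)\bZ_N(t)\right)^{1/2}\le x+b_d(\log N)\right\}&\to\exp(-2e^{-x}),\\
P\left\{a(\log N)\sup_{0<t<1}\left\|\tilde\bG^{-1/2}(t)\bZ_N(t)\right\|_\infty\le x+b_1(\log N)\right\}&\to\exp(-2de^{-x}).
\end{align*}
\end{theorem}

\begin{remark}
The proof of Theorem \ref{th1} quotes four textbook results: the ergodic theorem, the maximal inequality for nonnegative supermartingales, Blumenthal's zero--one law and the martingale functional central limit theorem. None involves a weight or a rate, and the integral test for Brownian motion is not assumed. The proof of Theorem \ref{th2} also quotes Burkholder's inequality and the classical limit law \eqref{gauss} for Brownian motion.
\end{remark}

\section{Conclusion}\label{concl}

The weighted limit theorem for residual CUSUM processes follows from the unweighted one and a sharp bound at each end of the sample. The design matrix enters only through the ergodic theorem. The standardized statistic needs a quantitative comparison with Brownian motion, and Taylor's formula supplies it. We have not revisited the further results of Horv\'ath et al.\ (2025) on covariance estimation, power and smoothly changing variances.

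\appendix

\section{Proof of Theorem \ref{th1}}\label{appA}

Let $\cF_n=\sigma(\eta_i,i\le n)$. A sequence $\bxi_i=f(\eta_{i+j},j\in\mathbb Z)$ with $f$ measurable is called a Bernoulli shift; it is stationary and ergodic. For $p\ge2$ we call it \emph{$p$-regular} if it is centered, belongs to $L^p$, and
\[
\sum_{j\ge0}\theta_j<\infty,\qquad\text{where}\quad\theta_j=\|\bxi_0-E(\bxi_0\mid\eta_{-j},\dots,\eta_j)\|_{L^p}.
\]
The definition is invariant under time reversal, so one argument will serve both ends of the sample.

On the $\ell$th segment, $\bx_i\eps_i$ coincides with a centered Bernoulli shift $\bxi_i^{(\ell)}$. This shift is $\nu/2$-regular, because the inequalities of Jensen and H\"older give
\[
\theta_{j-1}\le\|\bx_i\eps_i-\bx^*_{i,j}\eps^*_{i,j}\|_{L^{\nu/2}}\le Cj^{-\alpha}.
\]
Here and below, $C$ is a constant whose value may change.

\begin{lemma}[Gordin]\label{gordin}
If $\{\bxi_i\}$ is $p$-regular, then
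\[
\bS_k:=\sum_{i=1}^k\bxi_i=\sum_{i=1}^k\be_i+\br_0-\br_k,
\]
where $\{\be_i\}$ and $\{\br_i\}$ are Bernoulli shifts in $L^p$ and the $\be_i$ are martingale differences for $\{\cF_i\}$. Moreover, $\br_k=o(k^{1/2})$ a.s.\ and $\operatorname{cov}(\bS_k)/k\to\bD:=E\be_0\be_0^\T$.
\end{lemma}

\begin{proof}
Put
\[
\br_n=\sum_{i>n}E(\bxi_i\mid\cF_n)-\sum_{i\le n}\left(\bxi_i-E(\bxi_i\mid\cF_n)\right).
\]
The terms of the two series have $L^p$ norms at most $\theta_{i-n-1}$ and $2\theta_{n-i}$, so both converge. Then
\[
\be_n:=\bxi_n+\br_n-\br_{n-1}=\sum_{i\in\mathbb Z}\left(E(\bxi_i\mid\cF_n)-E(\bxi_i\mid\cF_{n-1})\right)
\]
is a martingale difference. The $\br_k$ are identically distributed and square integrable. This gives the covariance limit and, by the Borel--Cantelli lemma, $\br_k=o(k^{1/2})$ a.s.
\end{proof}

\begin{lemma}[Delyon]\label{delyon}
Let $e_i$ be real, square integrable martingale differences, and put
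\[
\cM_k=\sum_{i=1}^ke_i,\qquad V_k=\frac13\sum_{i=1}^k\left(e_i^2+2E(e_i^2\mid\cF_{i-1})\right).
\]
Then $P\{\cM_k\ge x\text{ and }V_k\le v\text{ for some }k\}\le\exp(-x^2/(2v))$ for all $x,v>0$.
\end{lemma}

\begin{proof}
The function $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$, and its derivative $z^3/(9+9z+3z^2)$ has the sign of $z$. Hence $\exp(z-z^2/6)\le1+z+z^2/3$ for all real $z$. Taking $z=\lambda e_i$, we get
\[
E\left(\exp(\lambda e_i-\lambda^2e_i^2/6)\mid\cF_{i-1}\right)\le\exp\left(\lambda^2E(e_i^2\mid\cF_{i-1})/3\right).
\]
So $\exp(\lambda\cM_k-\lambda^2V_k/2)$ is a positive supermartingale starting at $1$, and it reaches a level $y$ with probability at most $1/y$. Take $\lambda=x/v$ and $y=\exp(x^2/(2v))$.
\end{proof}

The next lemma takes the place of the strong approximation. Write
\[
\psi(t)=\frac{w^2(t)}{t},\qquad J(c,\delta)=\int_0^\delta e^{-c\psi(t)}\frac{dt}t .
\]

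\begin{lemma}\label{ends}
Let $\{\bxi_i\}$ be $2$-regular, with $\bS_k$ and $\bD$ as in Lemma \ref{gordin}, and let $\bW_{\bD}$ be a Brownian motion with covariance $\bD$. Let $w$ be positive and non-decreasing on $(0,\delta_0]$, with $J(c,\delta_0)<\infty$ for some $c>0$. Then $\psi(t)\to\infty$ as $t\to0$, and there is a constant $0\le L<\infty$ such that
\begin{equation}\label{lower}
\limsup_{t\to0}\frac{|\bW_{\bD}(t)|}{w(t)}\ge L\quad\text{a.s.}
\end{equation}
and
\begin{equation}\label{upper}
\lim_{\delta\to0}\sup_{n\ge1}P\left\{\sup_{0<t\le\delta}\max_{0\le k\le nt}\frac{|\bS_k|}{n^{1/2}w(t)}>x\right\}=0\quad\text{for every }x>L.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_*=\inf\{c>0:J(c,\delta_0)<\infty\}$. If $c<c_*$, then $J(c,\delta)=\infty$ for every $\delta$. If $c>c_*$, then $J(c,\delta)\to0$ as $\delta\to0$. Since $\psi\le2\psi(t)$ on $[t/2,t]$, we have $J(c,t)\ge e^{-2c\psi(t)}\log2$, and so $\psi(t)\to\infty$.

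Let $U$ be the unit ball of the dual norm, so that $|\bz|=\max_{\bu\in U}\bu^\T\bz$. We take
\[
L=\sigma(2c_*)^{1/2},\qquad\text{where}\quad\sigma^2=\max_{\bu\in U}\bu^\T\bD\bu.
\]
Both bounds use the following identity, valid for every $\rho>1$:
\begin{equation}\label{grid}
J(c,\delta)=\int_{\delta/\rho}^{\delta}\sum_{j\ge0}e^{-c\psi(t_j)}\frac{ds}s,\qquad t_j=s\rho^{-j}.
\end{equation}

\emph{Proof of \eqref{lower}.} We may assume $L>0$. For a maximizing $\bu$, the process $W=\bu^\T\bW_{\bD}/\sigma$ is a standard Brownian motion with $\sigma W\le|\bW_{\bD}|$. Fix $0<y<(2c_*)^{1/2}$, and choose $\rho$ and $c$ with $y^2/(2(1-1/\rho))<c<c_*$. The events
\[
\cE_j=\{W(t_j)-W(t_{j+1})>yw(t_j)\},\qquad j\ge0,
\]
are independent. The normal tail gives $P(\cE_j)\ge\kappa e^{-c\psi(t_j)}$, where $\kappa>0$ depends only on $y$, $\rho$ and $c$. Given $\delta$, the integral \eqref{grid} is infinite, so $\sum_jP(\cE_j)\ge1$ for some $s\le\delta$. For this $s$ we have $P(\bigcup_j\cE_j)\ge1-e^{-1}>1/2$.

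The event that $j$ is the smallest index for which $\cE_j$ occurs is independent of $W(t_{j+1})$, which is positive with probability $1/2$. Hence $P\{\sup_{0<t\le\delta}W(t)/w(t)>y\}\ge1/4$ for every $\delta$. Blumenthal's zero--one law now gives $\limsup_{t\to0}W(t)/w(t)\ge y$ a.s., and \eqref{lower} follows.

\emph{Proof of \eqref{upper}.} The norm is approximated, up to a factor arbitrarily close to $1$, by the maximum of $\bu^\T\bz$ over a finite subset of $U$. So it suffices to prove \eqref{upper} with $\bu^\T\bS_k$ in place of $|\bS_k|$, for a fixed $\bu\in U$. Choose $y\in(L,x)$, and then $v>\sigma^2$ and $\rho>1$ with $c:=y^2/(2\rho v)>c_*$.

Define $\cM_k$ and $V_k$ from $e_i=\bu^\T\be_i$. By the ergodic theorem $V_k/k\to\bu^\T\bD\bu<v$ a.s., so $V_k>vk$ for only finitely many $k$. With Lemma \ref{gordin}, this gives an a.s.\ finite random variable $K\ge0$ such that
\[
\bu^\T\bS_k\le\cM_k1\{V_k\le vk\}+Kk^{1/2}\qquad\text{for all }k\ge0.
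\]
For $k\le nt$, the second term divided by $n^{1/2}w(t)$ is at most $K\psi^{-1/2}(t)$. This bound does not depend on $n$ and tends to $0$ with $t$.

For the first term, take any $s\in[\delta/\rho,\delta]$ and cover $(0,\delta]$ by the intervals $(t_j,\rho t_j]$, $j\ge0$. By the monotonicity of $w$ and Lemma \ref{delyon}, the probability that this term exceeds $yn^{1/2}w(t)$ for some $t\le\delta$ and $k\le nt$ is at most
\[
\sum_{j\ge0}P\left\{\cM_k\ge yn^{1/2}w(t_j)\text{ and }V_k\le vn\rho t_j\text{ for some }k\right\}\le\sum_{j\ge0}e^{-c\psi(t_j)}.
\]
Averaging over $s$ with \eqref{grid} bounds the probability by $J(c,\delta)/\log\rho$, which tends to $0$ with $\delta$.
\end{proof}

We return to the regression. From now on, unless a general sequence is specified,
\[
\bS_k=\sum_{i=1}^k\bxi_i^{(1)}\qquad\text{and}\qquad\bS'_k=\sum_{i=1}^k\bxi^{(M+1)}_{N+1-i}.
\]
These are partial sums of $\nu/2$-regular sequences whose laws do not depend on $N$. Their long run covariances are $\bD_1$ and $\bD_{M+1}$. Fix $0<\delta_0<\min(\tau_1,1-\tau_M,1/2)$.

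\begin{lemma}\label{regr}
Under $H_0$ and Assumptions \ref{as1}--\ref{as4}, $\bZ_N$ converges weakly to $\bar\bGam$ in the Skorokhod space on $[\delta,1-\delta]$, for every $0<\delta<1/2$. Moreover, uniformly in $0<t\le\delta_0$,
\begin{equation}\label{edge}
\begin{aligned}
\bZ_N(t)&=N^{-1/2}\bS_k+tO_P(1),& k&=\lfloor(N+1)t\rfloor,\\
\bZ_N(1-t)&=-N^{-1/2}\bS'_k+tO_P(1),\qquad& k&=\lceil(N+1)t\rceil-1.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bR_k=\sum_{i=1}^k\bx_i\eps_i$ and $\bC_k=\sum_{i=1}^k\bx_i\bx_i^\T$. The ergodic theorem, applied on each segment and also backwards on the last one, gives
\begin{equation}\label{design}
\max_{k\le N}\left\|\frac{\bC_k}N-\bA\left(\frac kN\right)\right\|=o_P(1),\qquad\max_{1\le k\le N}\frac{\|\bC_k\|+\|\bC_N-\bC_{N-k}\|}k=O_P(1).
\end{equation}
So $\bC_N$ is invertible with probability tending to one. On this event $\hat\eps_i=\eps_i-\bx_i^\T\bC_N^{-1}\bR_N$ and $\sum_{i=1}^N\bx_i\hat\eps_i=\mathbf 0$. With $k=\lfloor(N+1)t\rfloor$ we obtain the standard identity (cf.\ Hansen, 2000)
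\begin{equation}\label{ident}
N^{1/2}\bZ_N(t)=\bR_k-\bC_k\bC_N^{-1}\bR_N=-(\bR_N-\bR_k)+(\bC_N-\bC_k)\bC_N^{-1}\bR_N.
\end{equation}

Apply Lemma \ref{gordin} on each segment. Uniformly in $k\le N$ we get $\bR_k=\sum_{i=1}^k\be_{N,i}+o_P(N^{1/2})$, where $\be_{N,i}=\be_i^{(\ell)}$ for $m_{\ell-1}<i\le m_\ell$. These are martingale differences for the single filtration $\{\cF_i\}$. By the ergodic theorem and square integrability, for all $t\in[0,1]$ and $\varepsilon>0$,
\[
\frac1N\sum_{i\le Nt}E(\be_{N,i}\be_{N,i}^\T\mid\cF_{i-1})\stackrel{P}{\to}\bG(t),\qquad\frac1N\sum_{i\le N}E\|\be_{N,i}\|^21\{\|\be_{N,i}\|>\varepsilon N^{1/2}\}\to0.
\]
The martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33) states that under these two conditions $N^{-1/2}\sum_{i\le Nt}\be_{N,i}$ converges weakly to $\bGam(t)$ on $[0,1]$. The same is then true of $N^{-1/2}\bR_{\lfloor Nt\rfloor}$, and in particular $\bC_N^{-1}\bR_N=O_P(N^{-1/2})$. Both claims now follow from \eqref{design} and \eqref{ident}.
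\end{proof}

\noindent{\bf Proof of Theorem \ref{th1}.}
Decrease $\delta_0$ so that $w(t)$ and $w(1-t)$ are non-decreasing on $(0,\delta_0]$. For each of these two weights, $J(2c,\delta_0)\le I(w,c)<\infty$. So Lemma \ref{ends} applies to $\bS_k$ with $w(t)$, and to $\bS'_k$ with $w(1-t)$. Let $L$ be the larger of the two constants. The lemma also shows that $t/w(t)$ and $t/w(1-t)$ tend to $0$ with $t$.

Write $T_N$ and $T$ for the two suprema in the theorem, and $T_N(\delta)$ and $T(\delta)$ for the suprema over $[\delta,1-\delta]$. Lemma \ref{regr} gives $T_N(\delta)\stackrel{\mathcal D}{\to}T(\delta)$, and $T(\delta)\uparrow T$ as $\delta\downarrow0$. By \eqref{edge} and \eqref{upper} with $n=N+1$,
\begin{equation}\label{small}
\lim_{\delta\to0}\limsup_{N\to\infty}P\left\{\sup_{t\notin[\delta,1-\delta]}\frac{|\bZ_N(t)|}{w(t)}\ge x\right\}=0\qquad\text{for }x>L.
\end{equation}
On the other hand, $\bar\bGam(t)=\bGam(t)+O(t)$ and $\bar\bGam(1-t)=\bGam(1-t)-\bGam(1)+O(t)$ a.s. For $t\le\delta_0$ the leading terms are Brownian motions with covariances $\bD_1$ and $\bD_{M+1}$. Hence $T\ge L$ a.s.\ by \eqref{lower}.

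We claim that for every $x$
\[
\limsup_{N\to\infty}P\{T_N\le x\}\le P\{T\le x\}\qquad\text{and}\qquad\limsup_{N\to\infty}P\{T_N\ge x\}\le P\{T\ge x\}.
\]
The first inequality follows from $T_N\ge T_N(\delta)$, on letting $N\to\infty$ and then $\delta\to0$. The second is trivial for $x\le L$, where its right side equals $1$. For $x>L$ it follows from \eqref{small}, since $\limsup_NP\{T_N(\delta)\ge x\}\le P\{T(\delta)\ge x\}\le P\{T\ge x\}$.

Finally, $T_N=O_P(1)$ by \eqref{small} and the convergence of $T_N(\delta)$. So the first inequality shows that $T<\infty$ a.s., and the two together give $T_N\stackrel{\mathcal D}{\to}T$. \qed

\section{Proof of Theorem \ref{th2}}\label{appB}

We treat the two norms together. Let $(|\cdot|,b,\gamma)$ be either $(\|\cdot\|,b_d,1)$ or $(\|\cdot\|_\infty,b_1,d)$, and put $\Lambda(x)=\exp(-\gamma e^{-x})$. For a standard Brownian motion $\bW$ in $\mathbb R^d$,
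\begin{equation}\label{gauss}
\lim_{s\to\infty}P\left\{a(s)\sup_{1\le t\le e^s}t^{-1/2}|\bW(t)|\le x+b(s)\right\}=\Lambda(x).
\end{equation}
For the Euclidean norm this is the limit law for the maximum of an Ornstein--Uhlenbeck process, due to Darling and Erd\H{o}s (1956) when $d=1$ and to Horv\'ath (1993) in general. For the maximum norm it follows from the case $d=1$, because the coordinates are independent.

Let $p=\min(\nu/2,3)>2$, and let $\bS_k$ be the partial sums of any $p$-regular sequence. Burkholder's inequality, $E\max_{k\le n}\|\sum_{i=1}^k\be_i\|^p\le CE(\sum_{i=1}^n\|\be_i\|^2)^{p/2}$, and Lemma \ref{gordin} give
\begin{equation}\label{mom}
E\max_{k\le n}\|\bS_k\|^p\le Cn^{p/2}.
\end{equation}
Summing over dyadic ranges of $k$, we get
\begin{equation}\label{dyad}
E\max_{m\le k\le n}\|k^{-1/2}\bS_k\|^p\le C(1+\log(n/m)),\qquad1\le m\le n.
\end{equation}
Put $a_N=a(\log N)$, $b_N=b(\log N)$,
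\[
j_0=\left\lceil(\log N)^{16/(p-2)}\right\rceil\qquad\text{and}\qquad j_1=\left\lfloor(N/\log N)^{1/3}\right\rfloor.
\]
The choice of $j_0$ ensures that
\begin{equation}\label{tail}
\sum_{i\ge1}\max(i,j_0)^{-p/2}\le Cj_0^{1-p/2}\le C(\log N)^{-8}.
\end{equation}

\begin{lemma}\label{lind}
Let $\bS_k$ be the partial sums of a $p$-regular sequence with $\bD=\bI$. There is a function $\Xi_N$ of $\eta_1,\dots,\eta_{j_1^3}$ such that
\[
\max_{j_0^3<k\le j_1^3}k^{-1/2}|\bS_k|=\Xi_N+o_P(1/a_N)\qquad\text{and}\qquad P\{a_N\Xi_N-b_N\le x\}\to\Lambda(x).
\]
\end{lemma}

\begin{proof}
\emph{Independent blocks.} Let $B_j=\{i:(j-1)^3<i\le j^3\}$, and define
\[
\bY_j=E\Big(\sum_{i\in B_j}\bxi_i\Bigm|\eta_i,\,i\in B_j\Big),\qquad\bY_j^*=\bW(j^3)-\bW((j-1)^3),
\]
with $\bW$ independent of $\{\eta_i\}$. All these vectors are centered and independent. If $i-m,\dots,i+m$ lie in $B_j$, the conditioning changes $\bxi_i$ by at most $2\theta_m$ in $L^p$. So $\bY_j$ is within $4\sum_m\theta_m$ of $\sum_{i\in B_j}\bxi_i$ in $L^p$, and hence within $C$ of $\sum_{i\in B_j}\be_i$. The last sum has the same covariance as $\bY_j^*$. Since $B_j$ has at most $3j^2$ elements,
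\begin{equation}\label{blocks}
\|\bY_j\|_{L^p}+\|\bY_j^*\|_{L^p}\le Cj,\qquad\|\operatorname{cov}(\bY_j)-\operatorname{cov}(\bY_j^*)\|\le Cj.
\end{equation}
For $j\ge2$ and $k\in B_j$, write
\[
\frac{\bS_k}{k^{1/2}}-\frac{\bY_1+\dots+\bY_j}{j^{3/2}}=\left(\frac1{k^{1/2}}-\frac1{j^{3/2}}\right)\bS_k+\frac{\bS_k-\bS_{j^3}}{j^{3/2}}+\frac{\bS_{j^3}-\bY_1-\dots-\bY_j}{j^{3/2}}.
\]
By \eqref{mom} and the bound on the effect of conditioning, the maxima over $k\in B_j$ of the three terms have $L^p$ norms $O(j^{-1})$, $O(j^{-1/2})$ and $O(j^{-1/2})$. Summing $p$th powers over $j>j_0$ and using \eqref{tail}, we get the first claim with $\Xi_N=\mu(\bY)$, where
\[
\mu(\by)=\max_{j_0<j\le j_1}j^{-3/2}|\by_1+\dots+\by_j|,\qquad\by=(\by_1,\dots,\by_{j_1}).
\]

Brownian motion satisfies \eqref{mom} in continuous time, so the same computation gives
\[
\sup_{j_0^3\le t\le j_1^3}t^{-1/2}|\bW(t)|=\mu(\bY^*)+o_P(1/a_N).
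\]
After scaling, \eqref{gauss} applies with $s=3\log(j_1/j_0)=\log N+O(\log\log N)$. For this $s$ we have $a(s)/a_N=1+O(1/\log N)$ and $b(s)-b_N\to0$. Hence $a_N\mu(\bY^*)-b_N$ has the limit law $\Lambda$.

\emph{Replacement.} Take a subset $U_N$ of the dual unit ball, with at most $CN^d$ points, such that $\max_{\bu\in U_N}\bu^\T\bz\ge(1-1/N)|\bz|$ for all $\bz$. With $\lambda=(\log N)^2$, let
\[
F(\by)=\frac1\lambda\log\sum_{j_0<j\le j_1}\sum_{\bu\in U_N}\exp\left(\lambda j^{-3/2}\bu^\T(\by_1+\dots+\by_j)\right).
\]
Then $(1-1/N)\mu\le F\le\mu+C/\log N$. By \eqref{dyad} and the previous step, $\mu(\bY)$ and $\mu(\bY^*)$ are $O_P(\log N)$. So $F-\mu=o_P(1/a_N)$ at both $\bY$ and $\bY^*$. It therefore suffices to show that $Ef(\bY)-Ef(\bY^*)\to0$ for $f=\varphi(a_NF-b_N)$, where $\varphi$ is any bounded function with three bounded derivatives.

As functions of $\by_i$, the linear forms $j^{-3/2}\bu^\T(\by_1+\dots+\by_j)$ with $j>j_0$ have slopes at most $C\max(i,j_0)^{-3/2}$. The $r$th directional derivative of $F$ is $\lambda^{r-1}$ times the $r$th cumulant of the slopes, under probabilities proportional to the summands in $F$. Hence the derivatives of $f$ in $\by_i$ of order $r=1,2,3$ are bounded by $Ch_i^r$, where
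\[
h_i=a_N\lambda\max(i,j_0)^{-3/2}.
\]
The second order Taylor expansion of $f$ about $\by_i=\mathbf 0$ thus has a remainder of at most $C\min(h_i^2\|\by_i\|^2,h_i^3\|\by_i\|^3)\le Ch_i^p\|\by_i\|^p$.

Now replace $\bY_i$ by $\bY_i^*$, one index at a time. By independence the linear terms have mean zero, and \eqref{blocks} controls the quadratic terms and the remainders. With \eqref{tail} we conclude that
\[
|Ef(\bY)-Ef(\bY^*)|\le C\sum_{i=1}^{j_1}\left(h_i^2i+h_i^pi^p\right)\le C(a_N\lambda)^3\sum_{i\ge1}\max(i,j_0)^{-p/2}\le\frac{Ca_N^3}{(\log N)^2}\to0.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{th2}.}
Both statistics have the form $\sup_t|\tilde\bG^{-1/2}(t)\bZ_N(t)|$. Since $\bGam$ has independent increments,
\[
\tilde\bG(t)=(\bI-\bH(t))\bG(t)(\bI-\bH(t))^\T+\bH(t)(\bG(1)-\bG(t))\bH^\T(t).
\]
By Assumption \ref{as6}, $\bG(t)\ge ct\bI$ and $\bG(1)-\bG(t)\ge c(1-t)\bI$ for some $c>0$. As $\|\bu-\bH^\T\bu\|^2+\|\bH^\T\bu\|^2\ge\|\bu\|^2/2$, we get $\tilde\bG(t)\ge(c/2)\min(t,1-t)\bI$. So $\tilde\bG(t)$ is invertible, and by Lemma \ref{regr} the supremum over $[\delta_0,1-\delta_0]$ is $O_P(1)$.

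The same formula gives $\tilde\bG(t)=t\bD_1+O(t^2)$, and hence $\tilde\bG^{-1/2}(t)=t^{-1/2}(\bD_1^{-1/2}+O(t))$ for $t\le\delta_0$. Let $k$ be as in \eqref{edge}. If $k=0$, then $\bZ_N(t)=\mathbf 0$. Otherwise, uniformly in $t\le\delta_0$,
\[
\tilde\bG^{-1/2}(t)\bZ_N(t)=\left(\bI+O\left(\frac1k+\frac kN\right)\right)k^{-1/2}\bD_1^{-1/2}\bS_k+\left(\frac kN\right)^{1/2}O_P(1).
\]
By \eqref{dyad}, the ranges $k\le j_0^3$ and $j_1^3<k\le N$ contribute $O_P((\log\log N)^{1/p})=o_P(a_N)$. For $j_0^3<k\le j_1^3$, again by \eqref{dyad}, the right side differs from $k^{-1/2}\bD_1^{-1/2}\bS_k$ by
\[
O_P\left((\log N)^{1/p-1}+(\log N)^{-1/2}\right)=o_P(1/a_N).
\]
Since $\tilde\bG(1-t)=t\bD_{M+1}+O(t^2)$, the same estimates hold at the right end with $-\bD_{M+1}^{-1/2}\bS'_k$.

Let $\Xi_N$ and $\Xi_N'$ be the variables given by Lemma \ref{lind} for $\bD_1^{-1/2}\bS_k$ and $\bD_{M+1}^{-1/2}\bS'_k$. As $b_N/a_N^2\to1$, both equal $a_N(1+o_P(1))$. So they dominate the contributions of order $o_P(a_N)$, and
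\[
\sup_{0<t<1}|\tilde\bG^{-1/2}(t)\bZ_N(t)|=\max(\Xi_N,\Xi'_N)+o_P(1/a_N).
\]
The variable $\Xi_N$ depends on $\eta_1,\dots,\eta_{j_1^3}$, and $\Xi'_N$ depends on $\eta_{N-j_1^3+1},\dots,\eta_N$. They are independent as soon as $2j_1^3\le N$. The limit distribution function is therefore $\Lambda^2(x)=\exp(-2\gamma e^{-x})$. \qed

\end{document}
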